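# Exact Round Thresholds for Distributed Manifold Identification in the LASSO

Claude

*Autonomous unpublished manuscript*

## Abstract

Manifold identification makes distributed optimization cheap once the support of the solution is known. This work bounds the cost of reaching that point. We study strongly convex LASSO problems with $d$ variables and an $s$-sparse solution, allowing arbitrary data partitions, messages, and local computation.

With at least four machines and $R<s$ rounds, accuracy $\epsilon$ takes $d\min\{d,\epsilon^{-1/R}\}$ bits, up to factors polynomial in $s$, the number of machines, and the word length. For fixed $s\ge2$, any fixed number $K\ge2$ of machines, and a sufficiently small inverse-polynomial nondegeneracy margin, we determine exactly how many rounds are needed to identify the support with $d^{1+o(1)}$ bits. The answer is $s$ for well-conditioned problems, and $2s-1$ when the condition number may be a sufficiently large power of $d$. With one round fewer, the cost is $d^{2+o(1)}$ and $d^{1+1/s+o(1)}$ bits, respectively.

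## 1. Introduction

A distributed method pays for the number of times its machines synchronize and for the amount of data they exchange. Li et al. (2020) reduce both costs with MADPQN, a two-stage method for partly smooth regularized problems. Its first stage finds a manifold $\mathcal M^*$ containing a solution, and its second stage takes Newton steps within $\mathcal M^*$. They report that the asymptotic communication cost can be as low as $O(|\mathcal M^*|\log\log(1/\epsilon))$, where $|\mathcal M^*|$ is the dimension of the manifold. For identification itself, they prove that finitely many iterations suffice.

We ask how much faster any method could complete the first stage. We consider the LASSO on $K$ machines:

$$
\min_{w\in\mathbb R^d}F(w):=\sum_{k=1}^K f_k(w)+\|w\|_1,\qquad f_k(w)=\tfrac12w^\top H_kw-b_k^\top w, \tag{1}
$$

where only machine $k$ knows $H_k\succeq0$ and $b_k$. Here $\mathcal M^*$ is the coordinate subspace given by the support of the solution. If $\mathcal M^*$ is known and has dimension $s$, one round with $O(s^2)$ numbers per machine solves (1). Thus (1) isolates the cost of finding the manifold.

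**Contributions.** Our lower bounds hold for all randomized protocols.

- For $K\ge4$ and every $R<s$, the optimal cost is $d\min\{d,\epsilon^{-1/R}\}$, up to factors polynomial in $K$, $s$, and the word length. The lower bound holds at condition number 3. It rules out a global guarantee of $O(\log\log(1/\epsilon))$ rounds with nearly linear communication.
- At high accuracy and for $K\ge2$, nearly linear communication becomes possible at exactly $s$ rounds on well-conditioned problems. With large polynomial condition numbers, it becomes possible at exactly $2s-1$ rounds. Poor conditioning can force the index of one active variable to be discovered a few digits at a time.

**Organization.** Section 2 describes the model, the hard instances, and three protocols. Section 3 states the results, Section 4 discusses earlier work, and Section 5 concludes. All proofs are in the appendix.

## 2. Hard Instances and Matching Protocols

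The lower bounds have three ingredients: a hidden path, its encoding as a LASSO solution, and an operation that merges variables. We present them after fixing the model.

### 2.1. What Is Being Counted?

Write $f=\sum_kf_k$, $H=\sum_kH_k$, and $\|w\|_H^2=w^\top Hw$. Let $d\ge2$, $1\le s\le d$, and $\kappa\ge3$. The class $\mathcal F(d,s,\kappa)$ consists of the instances of (1) whose data and solution $w^*$ satisfy

$$
I\preceq H\preceq\kappa I,\qquad \|b_k\|_\infty\le2,\qquad \|w^*\|_0\le s,\qquad \|w^*\|_H\le1.
$$

Optimality of $w^*$ gives

$$
G(w):=F(w)-F(w^*)\ge\tfrac12\|w-w^*\|_H^2. \tag{2}
$$

An instance has *margin* $\delta$ if $|w_i^*|\ge\delta$ on the support and $|\nabla_if(w^*)|\le1-\delta$ elsewhere. This is a quantitative form of the nondegeneracy assumption of Li et al. (2020).

In each round, all machines simultaneously broadcast self-delimiting binary messages. A message may depend arbitrarily on the sender's data, the earlier rounds, and public randomness. The output is determined by the transcript and the public randomness. This model includes finite-precision all-reduce. The cost is the worst-case total number of bits, and the success probability must be at least $2/3$.

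Let $B_{\rm opt}(R)$ be the least cost of finding $w$ with $G(w)\le\epsilon$ in $R$ rounds on $\mathcal F(d,s,\kappa)$. Let $B_{\rm id}(R)$ be the least cost of finding the support on the instances in this class with margin $\delta$. Throughout,

$$
0<\delta\le\tfrac18,\qquad \epsilon=\delta^2/9,\qquad \ell=\lceil\log_2(K\kappa d/\epsilon)\rceil.
$$

We call $\ell$ the word length. By (2), thresholding an $\epsilon$-accurate point at $\delta/2$ recovers the support. Hence $B_{\rm id}(R)\le B_{\rm opt}(R)$.

### 2.2. Hiding a Path

We use a variant of the hidden pointer chasing problem of Assadi et al. (2019a). Set $T=R+1$ and take layers $0,\dots,T$ of sizes $n_0=1,n_1,\dots,n_T$. *Link $j$* is the set of all edges between layers $j-1$ and $j$. Each link is partitioned into *cells* of equal size, and the cells of link 1 are single edges.

Each link has two *holders* among $K_0$ machines. We allow two arrangements.

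- **(I)** $K_0=2$, both machines hold every link, and all cells are single edges.
- **(II)** $K_0=4$, machines 1 and 2 hold the odd links, and machines 3 and 4 hold the even links.

Independently for every cell $\sigma$, draw a uniform holder $D_\sigma$ and an independent value $V_\sigma$. The value is empty with probability $1/2$, and is otherwise a uniform edge of $\sigma$. Holder $D_\sigma$ receives $V_\sigma$, and the other holder receives nothing. We call this the *background*.

Next, draw independent uniform vertices $z_j$ from the layers. Let $\sigma_j$ be the cell containing the edge $(z_{j-1},z_j)$. Replace the background in $\sigma_j$ by giving this edge to both holders. The task is to output $z_T$.

### 2.3. Encoding the Path as a Support

For a holder $k$ of link $j$, let $M_j^k\in\{0,1\}^{n_j\times n_{j-1}}$ record its edges. Every entry has background mean $p_j=1/(4|\sigma_j|)$. Obtain $C_j^k$ by subtracting $p_j$ from every entry of $M_j^k$, and put $C_j^k=0$ for the other machines.

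Given $W\ge1$, define

$$
\theta=\frac1{8W},\qquad a_j=\frac18\Big(\frac\theta4\Big)^{j-1}\quad(0\le j\le T),\qquad a_{T+1}=0,
$$

$$
c_j=1+2a_j-\theta(2-2p_j)a_{j-1}-\theta(2-2p_{j+1})a_{j+1}.
$$

Terms multiplied by $a_{T+1}$ are omitted. Introduce a block of variables $w^{(j)}$ for each layer $j\ge1$, and let $w^{(0)}$ denote the constant $a_0$. Machine $k\le K_0$ receives

$$
f_k(w)=\frac{\|w\|^2}{K_0}-\theta\sum_{j=1}^T(w^{(j)})^\top C_j^kw^{(j-1)}-\frac1{K_0}\sum_{j=1}^Tc_j\mathbf 1^\top w^{(j)}. \tag{3}
$$

Any unused variables appear only in $\|w\|^2$, and any further machines receive $f_k=0$. The constants are chosen so that an edge out of an active variable activates its endpoint only if both holders have that edge.

### 2.4. Merging Layers

In (3), every layer contributes one nonzero. We can let several layers share a nonzero at the price of worse conditioning.

Take arrangement (I) and partition layers $1,\dots,T$ into groups. For a group $\Gamma$, put $A_\Gamma=\sum_{j\in\Gamma}a_j$ and create one variable for each tuple $(y_j)_{j\in\Gamma}$ of vertices. Let $\Phi$ be the matrix whose column for this tuple has entry $a_j/A_\Gamma$ at each $y_j$ and zeros elsewhere. Pad $\Phi$ with zero columns until it has $d$ columns.

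Let $A\in\mathbb R^d$ equal $A_\Gamma$ on the tuples of $\Gamma$ and zero on the padding. With $a=a_T$, the merged losses are

$$
f_k'(x)=a^2g_k(x/a^2),\qquad g_k(x)=f_k(\Phi x)+\frac{a^2}2\Big(\frac12\|x\|^2-A^\top x\Big). \tag{4}
$$

### 2.5. Three Protocols

Call a symmetric matrix $\hat H$ an *$\eta$-sketch* if

$$
|u^\top(\hat H-H)v|\le\eta\|u\|_H\|v\|_H\quad\text{for all }2s\text{-sparse }u,v.
$$

**Sketched Newton steps.** This protocol adapts the iterative Hessian sketch of Pilanci & Wainwright (2016). Put $\eta=\epsilon^{1/(2R)}/5$, $r_t=(5\eta)^t$, and $w^0=0$. The machines share an $\eta$-sketch in round 1. In round $t+1$, they also send rounded gradients whose sum $g^t$ satisfies $\|g^t-\nabla f(w^t)\|\le\eta r_t$. They then compute

$$
w^{t+1}\in\arg\min_{\|w\|_0\le s}\ (g^t)^\top(w-w^t)+\tfrac12(w-w^t)^\top\hat H(w-w^t)+\|w\|_1. \tag{5}
$$

The other two protocols use rounded data. Each machine rounds its entries to within $\epsilon/(400Kd)$, preserving symmetry. This takes $O(\ell)$ bits per entry and defines the sums $\tilde H,\tilde b$ and the functions $\tilde f,\tilde F$. Sharing an entry of a sum means that every machine broadcasts its summand.

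**Greedy columns.** In round 1, share $\tilde b$ and the diagonal of $\tilde H$, and set $J=\emptyset$. Before each of rounds $2,\dots,s$, let $x$ minimize $\tilde F$ over vectors supported in $J$. Define $v_i=(|\nabla_i\tilde f(x)|-1)_+$, which vanishes on $J$. Add to $J$ every index with

$$
v_i>0\quad\text{and}\quad v_i^2\ge\|v\|^2/(5\kappa s),
$$

and share the corresponding columns of $\tilde H$. Finally, output the best point for $\tilde F$ supported in a set of the form $J\cup\{i\}$.

**Support elimination.** In round 1, share $\tilde b$ and a $\frac18$-sketch. Maintain a family $\mathcal S$ of candidates, initially all sets of $s$ indices. For an $s$-sparse $x$, define

$$
Q_x(w)=\tilde f(x)+\nabla\tilde f(x)^\top(w-x)+\tfrac58(w-x)^\top\hat H(w-x)+\|w\|_1.
$$

A *phase with factor $\Lambda\ge1$* takes two rounds.

1. Sample $\lceil\Lambda\ln(3s)\rceil$ members of $\mathcal S$ independently and uniformly, and share their principal submatrices of $\tilde H$. Let $x$ be the best point for $\tilde F$ supported in a sampled set.
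2. Share the columns of $\tilde H$ on the support of $x$. Keep a candidate only if it supports some $w$ with $Q_x(w)<\tilde F(x)$.

A *fast phase* does the same in one round, by sharing all columns of all sampled sets. The first phase starts in round 1, and the protocol stops early if $\mathcal S$ becomes empty. In the last round, share the submatrices of all remaining candidates and minimize $\tilde F$ on each. Output the best point found.

Local computation is free in our model. The first and third protocols enumerate supports, and we make no claim that they are fast for large $s$.

## 3. Analysis

All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ in the lemmas and theorems are absolute.

### 3.1. Properties of the Construction

The first lemma shows that a protocol cannot get ahead of the path without sending nearly as many bits as a link has cells.

**Lemma 3.1.** *In either arrangement, suppose that $n_T\ge128$ and each link $j\ge2$ has at least $N$ cells. Suppose that an $R$-round protocol has messages of at most $B$ bits and outputs $z_T$ with probability at least $0.6$. Then $B=\Omega(N/R^5)$.*

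The next two lemmas transfer this bound to (1).

**Lemma 3.2.** *If $\|C_j^k\|\le W$ for all $j\ge2$ and all $k$, then (3) belongs to $\mathcal F(d_0,T,3)$ in every dimension $d_0\ge\sum_{j\ge1}n_j$. Its solution equals $a_j$ at $z_j$ for $1\le j\le T$ and is zero elsewhere. For every other vertex $y$ of layer $j$,*

$$
0\le-\nabla_yf(w^*)\le1-2a_j. \tag{6}
$$

*In particular, the instance has margin $a_T=\frac18(32W)^{-R}$.*

**Lemma 3.3.** *Under the assumption of Lemma 3.2, suppose that Section 2.4 uses at most $s$ groups and at most $d$ tuples. Then (4) belongs to $\mathcal F(d,s,4d/a^2)$ and has margin $a^3$. Its support consists of the tuples $(z_j)_{j\in\Gamma}$.*

For the upper bounds, sketches are cheap even when the conditioning is poor.

**Lemma 3.4.** *For $\sqrt\epsilon/5\le\eta\le1/5$, the machines can deterministically share an $\eta$-sketch in one round with $O(Ksd\ell^2/\eta^2)$ bits.*

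### 3.2. The Tradeoff Before Round $s$

**Theorem 3.5.** *Let $K\ge4$ and $1\le R<s$, and put $B_*=d\min\{d,\epsilon^{-1/R}\}$. Then*

$$
\Omega\Big(\frac{B_*}{R^7\ln^2d}\Big)\le B_{\rm id}(R)\le B_{\rm opt}(R)\le O(Ks\ell^2B_*).
$$

Thus a budget of $md$ bits, with $m$ well below $d$, reduces the objective error by a factor of about $m$ per round, up to the factors displayed. For example, take $K=4$, $\kappa=3$, $\epsilon=1/d$, and $s=\lceil\ln d\rceil$. Every protocol using $d\,{\rm polylog}(d)$ bits then needs

$$
\Omega\big(\log(1/\epsilon)/\log\log(1/\epsilon)\big)
$$

rounds, with a constant depending on the polylogarithmic budget. One round would suffice if $\mathcal M^*$ were given.

### 3.3. Exact Thresholds

On well-conditioned problems, a single round separates quadratic from linear dependence on $d$.

**Theorem 3.6.** *For $K\ge2$, we have $B_{\rm opt}(s)=O(K\kappa s^2\ell d)$. If $s\ge2$ and $\delta\le(32d)^{-s}$, then $B_{\rm id}(s-1)=\Omega(d^2/s^7)$, already for $\kappa=3$.*

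Our main result describes what happens when the cost may depend on $\kappa$ only through the word length.

**Theorem 3.7.** *Let $K\ge2$ and $1\le R\le2s-1$, and define*

$$
\alpha=\frac{s-\lfloor(R+1)/2\rfloor}{\lceil(R+1)/2\rceil}.
$$

*Then $B_{\rm opt}(R)=O(Ks^3\ell^2d^{1+\alpha})$. If moreover $R\le2s-2$, $\kappa\ge(32d)^{4s}$, and $\delta\le(32d)^{-6s}$, then*

$$
B_{\rm id}(R)=\Omega\big(d^{1+1/\lceil1/\alpha\rceil}/s^7\big).
$$

The exponents agree whenever $1/\alpha$ is an integer. We have $\alpha=1/s$ at $R=2s-2$ and $\alpha=0$ at $R=2s-1$. Combining the two theorems with the elementary bounds (7) in the appendix gives the following.

**Corollary 3.8.** *Fix $K\ge2$ and $s\ge2$, put $\delta=(32d)^{-6s}$, and let $d\to\infty$. For both identification and optimization:*

| Conditioning | Fewest rounds with $d^{1+o(1)}$ bits | Bits with one round fewer |
|---|---|---|
| $3\le\kappa=d^{o(1)}$ | $s$ | $d^{2+o(1)}$ |
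| $\kappa=(32d)^{4s}$ | $2s-1$ | $d^{1+1/s+o(1)}$ |

**Remark 3.9.** These results do not contradict the local rate of Li et al. (2020), which concerns a fixed instance as $\epsilon\to0$. They bound the cost of the preceding identification. The hard instances have heterogeneous data and many nearly active variables, so statistical assumptions may permit better guarantees.

## 4. Related Work

**Manifold Identification.** Finite identification under partial smoothness was studied by Hare & Lewis (2004). Nutini et al. (2019) bound the identification time of proximal gradient in terms of a nondegeneracy margin. Li et al. (2020) use identification to save communication. These works give guarantees for particular methods, whereas our lower bounds cover every protocol.

**Communication Complexity of Optimization.** Arjevani & Shamir (2015) prove multi-round lower bounds under structural restrictions on the iterates, and a one-round bound without them. Vempala et al. (2020) and Ghadiri et al. (2024) study the total bit cost of regression and linear programming. Assadi et al. (2019b) give round–communication tradeoffs for low-dimensional linear programs with many constraints. Sparse regression with statistical error has been studied by Braverman et al. (2016) and Wang et al. (2017). We know of no published exact round threshold for (1), or matching tradeoff between rounds, bits, and optimization accuracy under a sparsity promise.

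**Pointer Chasing.** The idea of hiding each pointer in a set intersection is due to Assadi et al. (2019a), who also encode such paths in layered optimization problems. Assadi et al. (2024) obtain optimal bounds for that four-party problem and a multilayer version. We need two-party versions, unequal layers, and sparse links with small spectral norm, so we prove Lemma 3.1 directly. Our polynomial dependence on $R$ is weaker than theirs. Conditioning on the holders $D_\sigma$ follows Bar-Yossef et al. (2004).

**Sketching and Working Sets.** The upper bound in Theorem 3.5 is a sparse, finite-precision variant of Pilanci & Wainwright (2016). The new part of that theorem is the matching lower bound. The greedy analysis follows the fully corrective arguments of Shalev-Shwartz et al. (2010). Support elimination uses sampling in the spirit of Clarkson (1995), but it samples whole supports and discards them through a shared upper model.

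## 5. Conclusions

For strongly convex distributed LASSO problems of fixed sparsity $s$ and sufficiently small margin, identification with nearly linear communication takes exactly $s$ rounds under good conditioning. It takes exactly $2s-1$ rounds under large polynomial conditioning. Three questions remain open: the exponent in Theorem 3.7 when $0<\alpha<1$ and $1/\alpha$ is not an integer, the full tradeoff of Theorem 3.5 for two or three machines, and the optimal polynomial dependence on $s$.

## A. Auxiliary Facts

We use three published results.

**Disjointness** (Razborov, 1992). Two parties need $\Omega(d)$ bits to decide, with error at most $1/3$, whether their subsets of $\{1,\dots,d\}$ are disjoint or share exactly one element.

**Matrix Bernstein inequality** (Tropp, 2012, Theorem 1.6). Let $Z_i$ be independent centered $n\times n$ matrices with $\|Z_i\|\le L$. If $\sum\mathbb EZ_iZ_i^\top$ and $\sum\mathbb EZ_i^\top Z_i$ have norm at most $\nu$, then

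$$
\Pr\Big(\Big\|\sum Z_i\Big\|\ge t\Big)\le2n\exp\Big(-\frac{t^2/2}{\nu+Lt/3}\Big).
$$

**Subspace embedding** (Woodruff, 2014, Section 2). A normalized Gaussian matrix with $O(\eta^{-2}(m+\ln(1/p)))$ rows preserves all squared norms in a fixed $m$-dimensional subspace within a factor $1\pm\eta$, with probability at least $1-p$.

**Rounding.** Put $\xi=\epsilon/400$ and $\tilde G(w)=\tilde F(w)-\tilde F(w^*)$. Rounding changes $H$ and $\sum_kb_k$ by at most $\xi$ in norm. With $e=w-w^*$, the bound $\|w^*\|\le1$ and (2) give

$$
|\tilde G(w)-G(w)|\le\tfrac\xi2\|e\|^2+2\xi\|e\|\le\xi(3G(w)+1)\le\tfrac1{100}\max\{G(w),\epsilon\}.
$$

Call $w$ *good* if $\tilde G(w)\le\epsilon/2$. The display has three consequences:

- **(R1)** $\tilde G(w)\ge-\epsilon/100$ for all $w$.
- **(R2)** If $w$ is good, then $G(w)\le\epsilon$.
- **(R3)** If $w$ is not good, then $G(w)<2\tilde G(w)$.

**Elementary bounds.** For $K\ge2$ and $R\ge1$,

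$$
\Omega(d)\le B_{\rm id}(R)\le B_{\rm opt}(R)\le O(Kd^2\ell). \tag{7}
$$

For the upper bound, share all rounded data, minimize $\tilde F$, and use (R2). For the lower bound, give each of two machines $H_k=I/2$, and let $b_k$ be $2/3$ times the indicator of its set. If the sets share at most one element, the instance is in $\mathcal F(d,1,3)$, has margin $1/3$, and has their intersection as its support.

## B. Proofs

### B.1. Proof of Lemma 3.1

Fix the public randomness so that the success probability is at least $0.6$. Machines without data can be ignored, since their messages are determined by the history. Extend the message functions to all inputs, keeping lengths at most $B$. Under any input distribution, the transcript $\Pi$ then has entropy at most $8RB$ nats.

We introduce modified inputs. A machine at *level $i$* receives the path edge in each cell $\sigma_j$ that it holds with $j\le i$. It receives nothing in $\sigma_j$ for $j>i$, and it receives the background in all other cells. The true input has every machine at level $T$.

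Let $D$ list all the holders $D_\sigma$, and put $Y=(z,D)$. For a vector $\lambda$ of levels, let $P_\lambda$ be the law of $(Y,\Pi)$. Write $P_i$ when all levels equal $i$, and write TV for total variation distance.

**Step 1: one edge at one machine has little effect.** Fix a link $j\ge2$, one of its holders $k$, and the inputs $X$ on all other links. For an edge $y$ in a cell $\sigma$ of link $j$, compare two experiments:

- Only $k$ receives an edge in $\sigma$, namely $y$.
- Neither holder receives an edge in $\sigma$.

In both, the other cells of link $j$ follow the background. Let $D_{-\sigma}$ list their holders. Let $\Delta(X,y)$ be the TV distance between the two laws of $(D_{-\sigma},\Pi)$. We claim that, for $y$ uniform in link $j$,

$$
\mathbb E_y\Delta(X,y)\le6\sqrt{RB/N}. \tag{8}
$$

Let the whole link follow the background, and put

$$
I_\sigma=I(V_\sigma;D_{-\sigma},\Pi\mid D_\sigma=k).
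$$

The values $V_\sigma$ are independent of each other and of $D$. Therefore

$$
\tfrac12\sum_\sigma I_\sigma\le\sum_\sigma I(V_\sigma;\Pi\mid D)\le8RB.
$$

Let $\mu_v$ be the law of $(D_{-\sigma},\Pi)$ given $D_\sigma=k$ and $V_\sigma=v$, and let $\bar\mu$ be its average over $V_\sigma$. The inequalities of Pinsker and Jensen give

$$
\tfrac12{\rm TV}(\mu_\emptyset,\bar\mu)+\tfrac12\mathbb E_{y\in\sigma}{\rm TV}(\mu_y,\bar\mu)\le\sqrt{I_\sigma/2}.
$$

Hence $\mathbb E_{y\in\sigma}\Delta(X,y)\le\sqrt{2I_\sigma}$. Averaging over at least $N$ cells of equal size gives the bound $\sqrt{32RB/N}$, which proves (8).

**Step 2: one machine's later path edges have little effect.** Fix $k$ and $1\le t\le R$. Let $\lambda(i)$ place machine $k$ at level $i$ and all others at level $t-1$. We claim that

$$
{\rm TV}(P_{\lambda(T)},P_{\lambda(t)})\le\gamma:=48R\sqrt{RB/N}. \tag{9}
$$

Compare $\lambda(j)$ with $\lambda(j-1)$ for $t<j\le T$. The laws agree unless $k$ holds link $j$. If it does, condition on $z$ and on the inputs $X$ and holders outside link $j$. These have the same joint law in both experiments. The variable $D_{\sigma_j}$ is independent of the rest, because its cell is overwritten. The distance is therefore at most $\mathbb E\Delta(X,(z_{j-1},z_j))$.

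Only links $j-1$ and $j+1$ make $X$ depend on $(z_{j-1},z_j)$.

- In link $j+1$, if it exists, the path cell is empty for both holders. This is the background conditioned on an event of probability $1/2$.
- In link $j-1$, the path cell is likewise empty in arrangement (II). In arrangement (I), only $k$ has its unique edge. This is the background conditioned on an event of probability $1/4$.

Given $z$, the links are independent. The joint law of $X$ and $(z_{j-1},z_j)$ is thus pointwise at most eight times the law in which these two neighboring links are pure background. Under that law, $(z_{j-1},z_j)$ is uniform and independent of $X$. By (8), the distance is at most $48\sqrt{RB/N}$. Summing over at most $R$ values of $j$ proves (9).

**Step 3: removing the last edge from all machines.** Given $Y$, the inputs of the machines are independent, because each $V_\sigma$ is seen by at most one machine.

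For fixed $Y$ and a transcript $\pi$, let $\rho_k^i(t)$ be the probability that machine $k$, at level $i$, produces its first $t$ messages in $\pi$ when fed the preceding rounds of $\pi$. Put $\rho_k^i(0)=1$. Then

$$
P_\lambda(\pi\mid Y)=\prod_k\rho_k^{\lambda_k}(R). \tag{10}
$$

Similarly, the first $t-1$ rounds together with machine $k$'s message in round $t$ have conditional probability

$$
\rho_k^{\lambda_k}(t)\prod_{k'\ne k}\rho_{k'}^{\lambda_{k'}}(t-1). \tag{11}
$$

Let $\mathcal E_{k,t}$ be the event that $\rho_k^t(t)<\frac12\rho_k^T(t)$. It is determined by $Y$ and the partial transcript in (11), and it is empty for $t=0$.

With the level vectors of Step 2, (11) gives $P_{\lambda(t)}(\mathcal E_{k,t})\le\frac12P_{\lambda(T)}(\mathcal E_{k,t})$. By (9), it follows that $P_{\lambda(T)}(\mathcal E_{k,t})\le2\gamma$.

If no event $\mathcal E_{k',t-1}$ occurs, then $\rho_{k'}^T(t-1)\le2\rho_{k'}^{t-1}(t-1)$ for every $k'$. There are at most three machines other than $k$, so (11) gives

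$$
P_T\Big(\mathcal E_{k,t}\setminus\bigcup_{k'}\mathcal E_{k',t-1}\Big)\le8P_{\lambda(T)}(\mathcal E_{k,t})\le16\gamma.
$$

Considering the first round in which an event occurs shows that the union of all $\mathcal E_{k,t}$ has $P_T$-probability at most $64R\gamma$. Outside this union, (10) gives $P_T\le16P_R$ pointwise.

Under $P_R$, link $T$ is the background conditioned on $V_{\sigma_T}$ being empty, an event of probability $1/2$. Without this conditioning, $z_T$ is independent of all inputs. The success probability under $P_R$ is therefore at most $2/n_T$. We conclude that

$$
0.6\le64R\gamma+32/n_T\le3072\sqrt{R^5B/N}+\tfrac14.\qquad\square
$$

### B.2. Proof of Lemma 3.2

We have $H_k=(2/K_0)I-\theta S_k$, where $S_k$ has the blocks $C_j^k$ for $j\ge2$, and their transposes, next to the diagonal. Separating odd and even links gives $\|S_k\|\le2W$. Thus $\theta\|S_k\|\le1/4$, so $H_k\succ0$ for $k\le K_0$ and $I\preceq H\preceq3I$.

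Since $\theta a_{j-1}=4a_j$ and $p_j\le1/4$, we have $0<c_j\le1$. Also $\theta a_0=1/2$. Hence $\|b_k\|_\infty\le1$.

Let $w$ be the claimed solution, and let $M_j$ be the sum of the two holders' matrices. For a vertex $y$ of layer $j$, put

$$
u=2-M_j[y,z_{j-1}],\qquad v=2-M_{j+1}[z_{j+1},y],
$$

omitting $v$ when $j=T$. Substitution in (3) yields

$$
-\nabla_yf(w)=1+2a_j-2w_y-4a_ju-\theta a_{j+1}v.
$$

For $y=z_j$, we have $u=v=0$, so this expression equals 1. For other $y$, we have $u,v\in\{1,2\}$, so it lies in $[1-7a_j,1-2a_j]\subset[0,1)$. Unused variables have zero gradient.

These are the optimality conditions, and they prove (6). Finally, $\|w\|_H^2\le3\sum_{j\ge1}a_j^2\le1$. $\square$

### B.3. Proof of Lemma 3.3

Let $\bar x$ equal $A_\Gamma$ on each path tuple and zero elsewhere. Then $\Phi\bar x=w^*$. With $g=g_1+g_2$,

$$
-\nabla g(\bar x)=-\Phi^\top\nabla f(w^*)+a^2(A-\bar x).
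$$

This vector equals 1 on path tuples and 0 on the padding. On any other tuple, its first term is an average of numbers in $[0,1]$. By (6), one of these is at most $1-2a$, and its weight is at least $a$ because $A_\Gamma\le1$. The whole entry therefore lies in $[0,1-a^2]$.

The sum of the losses (4) has gradient $\nabla g(x/a^2)$. Its regularized minimizer is thus $a^2\bar x$, with margin $a^3$. Its Hessian is

$$
H'=I+a^{-2}\Phi^\top H\Phi.
$$

Every column of $\Phi$ has $\ell_1$-norm at most 1. Hence $I\preceq H'\preceq(4d/a^2)I$, and the local linear coefficients are at most $1+a^2/2$ in magnitude. The local Hessians are positive definite, and

$$
\|a^2\bar x\|_{H'}^2=a^2\|w^*\|_H^2+a^4\|\bar x\|^2\le1.\qquad\square
$$

### B.4. Proof of Lemma 3.4

Apply the subspace embedding result to the images under $H_k^{1/2}$ of the at most $d^{4s}$ coordinate subspaces of dimension $\min\{4s,d\}$. A union bound shows that some matrix $Y_k$ with $O(s\ln d/\eta^2)$ rows satisfies

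$$
\big|\|Y_ku\|^2-u^\top H_ku\big|\le\tfrac\eta2u^\top H_ku
$$

for every $4s$-sparse $u$. Machine $k$ selects such a matrix locally.

The entries of $Y_k$ are at most $\sqrt{2\kappa}$ in magnitude. Rounding them to $O(\ell)$ bits changes $Y_k^\top Y_k$ by at most $\eta/(2K)$ in norm. Broadcast the rounded matrices, and let $\hat H$ be the sum of their Gram matrices. Since $H\succeq I$, we have $-\eta H\preceq\hat H-H\preceq\eta H$ on each of these coordinate subspaces. This implies the bilinear bound. $\square$

### B.5. Proof of Theorem 3.5

**Lower bound.** Put

$$
q=\Big\lfloor\min\Big\{\frac dT,\ \frac{\delta^{-2/R}}{2^{22}\ln^2d}\Big\}\Big\rfloor.
$$

If $q<128$, the claimed bound is $O(d)$ and follows from (7). Otherwise, use arrangement (II), with each layer $j\ge1$ of size

$$
n=q\lfloor d/(Tq)\rfloor\ge\max\{128,d/(2T)\}.
$$

Split each layer into $q$ equal blocks. For $j\ge2$, a cell consists of the edges from one vertex to one block of the next layer. Thus $N=nq$.

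Before the path is inserted, $C_j^k$ is a sum of independent centered matrices, one per cell, each of norm at most 2. Both variance matrices are bounded by $(q/4)I$. By the Bernstein inequality, the norm of the sum exceeds $6\sqrt q\ln d$ with probability at most $d\exp(-3.6\ln d)$.

Inserting the path changes the norm by at most 2. There are $2R\le2d$ such matrices, and $d\ge256$. With probability at least $0.99$, they all have norm at most $W=8\sqrt q\ln d$.

On this event, Lemma 3.2 gives an instance in $\mathcal F(d,s,3)$ with margin

$$
\tfrac18(256\sqrt q\ln d)^{-R}\ge\delta.
$$

Run an identification protocol of cost $B$, replacing any message longer than $B$ by the empty string. This does not affect valid instances, so the protocol finds $z_T$ with probability at least $0.99\cdot\frac23>0.6$. Lemma 3.1 gives $B=\Omega(dq/R^6)$. The claim follows from $\delta^{-2/R}\ge\epsilon^{-1/R}/9$.

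**Upper bound.** Consider (5), and put

$$
e=w^t-w^*,\quad e'=w^{t+1}-w^*,\quad E=\hat H-H,\quad \zeta=g^t-\nabla f(w^t).
$$

Assume $\|e\|_H\le r_t$, which holds for $t=0$. Comparing $w^{t+1}$ with the feasible point $w^*$ gives

$$
G(w^{t+1})\le-\zeta^\top e'+e'^\top Ee-\tfrac12e'^\top Ee'\le2\eta r_t\|e'\|_H+\tfrac\eta2\|e'\|_H^2.
$$

By (2) and $\eta\le1/5$, we obtain $\|e'\|_H\le5\eta r_t=r_{t+1}$. Substituting back gives $G(w^{t+1})\le r_{t+1}^2/2$. Hence $G(w^R)\le\epsilon/2$.

The iterates have norm at most 2, and $\eta r_t\ge\sqrt\epsilon/5$ for $t<R$. Each local gradient therefore takes $O(d\ell)$ bits. By Lemma 3.4 and $R<s$, the total is $O(Ks\ell^2d\epsilon^{-1/R})$. Combine this with (7). $\square$

### B.6. Proof of Theorem 3.6

**Lower bound.** Use arrangement (I) with $T=s$, layers of size $n=\lfloor d/s\rfloor$, and $W=d$. The norm assumption holds because the entries of $C_j^k$ are at most 1 in magnitude. Lemma 3.2 gives margin at least $(32d)^{-s}$. If $n\ge128$, apply Lemma 3.1 with $N=n^2\ge d^2/(4s^2)$. Otherwise, (7) already gives the bound.

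**Upper bound.** Run the greedy column protocol, and let $S$ be the support of $w^*$. Suppose that the current point $x$ is not good. Optimality on $J$ and $\tilde H\succeq I/2$ give

$$
\tilde G(x)\le\sum_{i\in S\setminus J}\big(v_i|w_i^*|-\tfrac14|w_i^*|^2\big)\le\sum_{i\in S\setminus J}v_i^2.
$$

Since $\tilde H\preceq2\kappa I$, moving each coordinate against its gradient by $v_i/(2\kappa)$ decreases $\tilde F$ by at least $\|v\|^2/(4\kappa)$. By (R1),

$$
\|v\|^2\le4\kappa(\tilde G(x)+\epsilon/100)\le5\kappa\tilde G(x).
$$

Together, these inequalities show that some index in $S\setminus J$ passes the selection test.

After round $s$, either a good point has appeared or $|S\setminus J|\le1$. In both cases the output is good, and (R2) applies. The output can be computed from $\tilde b$, the diagonal, and the columns in $J$. Each round adds at most $5\kappa s$ columns, which gives the stated cost. $\square$

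### B.7. Proof of Theorem 3.7

Write $T=R+1$ and $u=\lceil T/2\rceil\le s$.

**Lower bound.** Put

$$
r=\lceil1/\alpha\rceil,\qquad n=\lfloor d/s\rfloor,\qquad h=\lfloor n^{1/r}\rfloor.
$$

Use arrangement (I), with odd layers of size $h$, even layers $j\ge2$ of size $n$, and $W=d$. Then $\|C_j^k\|\le\sqrt{hn}\le W$. Every link $j\ge2$ has

$$
N=hn\ge d^{1+1/r}/(8s^2)
$$

cells. If $h<128$, then $N\le128d$ and (7) suffices. Assume $h\ge128$.

Give each even layer its own group. Since $r(s-\lfloor T/2\rfloor)\ge u$, the odd layers fit into at most $s-\lfloor T/2\rfloor$ groups of at most $r$ layers each. There are at most $s$ groups in total, each with at most $n$ tuples. Lemma 3.3 therefore applies.

As $R\le2s-2$, we have $a=\frac18(32d)^{-R}\ge(32d)^{-(2s-1)}$. Hence $4d/a^2\le(32d)^{4s}\le\kappa$ and $a^3\ge\delta$. Each machine can form its loss (4) from its own edges, and the support reveals $z_T$. Lemma 3.1 gives

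$$
B_{\rm id}(R)=\Omega(N/R^5)=\Omega(d^{1+1/r}/s^7).
$$

**Upper bound.** We analyze support elimination. For $s$-sparse $w$ and $x$,

$$
Q_x(w)-\tilde F(w)=\tfrac12(w-x)^\top\big(\tfrac54\hat H-\tilde H\big)(w-x).
$$

The sketch property and $\|\tilde H-H\|\le\xi$ imply

$$
\tilde F(w)\le Q_x(w)\le\tilde F(w)+\tfrac14\|w-x\|_H^2. \tag{12}
$$

*The true support survives.* If $x$ is not good, then (12), (2), and (R3) give

$$
Q_x(w^*)\le\tilde F(w^*)+G(x)/2<\tilde F(x).
$$

Until a good point appears, every candidate containing the support of $w^*$ is therefore retained.

*The family shrinks.* Order the candidates by the minimum of $\tilde F$ on them, breaking ties arbitrarily. With probability at least $1-1/(3s)$, a phase with factor $\Lambda$ samples one of the first $\lceil|\mathcal S|/\Lambda\rceil$ candidates. By (12), every survivor has a strictly smaller minimum than every sampled candidate. On this event, at most $|\mathcal S|/\Lambda$ candidates survive.

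*The schedule.* Put $\beta=1+\alpha$. Initially, $|\mathcal S|\le d^s$.

- If $R=2u-1$, then $u\beta=s$. Run $u-1$ ordinary phases with factor $d^\beta$.
- If $R=2u-2$, then $u\beta=s+1$. Run one fast phase with factor $d^{\beta-1}$, followed by $u-2$ ordinary phases with factor $d^\beta$.

Both schedules use $R-1$ rounds and fewer than $s$ phases. With probability at least $2/3$, at most $d^\beta$ candidates remain. If more remain, stop and report failure. Otherwise, evaluate them all in round $R$. Either an earlier point was good, or a remaining candidate supports $w^*$. The output is good in both cases, so it is $\epsilon$-accurate by (R2).

The sketch costs $O(Ksd\ell^2)$ bits. Each phase, and the final round, costs $O(Ks^2\ell^2d^\beta)$ bits. The total is $O(Ks^3\ell^2d^{1+\alpha})$. $\square$
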